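# Zero-sum repeated games: classification of the asymptotic behaviors of the value, up to a power change of time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziliotto (2016) disproved Mertens' conjecture that the value of a finite zero-sum repeated game converges as the players become patient. We determine which behaviors the value can have at a given initial distribution, up to a vanishing error and a power change of the discount factor. The discounted value $v_\lambda$ is always bounded and Lipschitz in $\ln\lambda$. Let $f$ be any function with these two properties. We prove that $v_\lambda=f(\lambda^{1/k})+o(1)$, for some integer $k$ and some finite game with public signals, observed actions and rational data, if and only if $f(1/N)$ can be computed with vanishing error in time polynomial in $N$. When private signals are allowed, the same statement holds with exponential time. Allowing real data adds exactly a logarithmic amount of advice. The same four characterizations hold for the value of the $n$-stage game. It follows that private signals produce long-run behaviors that public signals cannot imitate, and that some bounded Lipschitz functions of $\ln\lambda$ are produced by no finite game.

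## Notations

We write $\mathbb N^*$ for the set of positive integers and $\log$ for the logarithm in base 2. The length of a word is usually denoted by $\ell$. A word over a product alphabet is viewed as several parallel words, called its *tracks*. The notation $x\sim y$ means that $x/y$ tends to 1.

## Introduction

In the general model of Mertens, Sorin and Zamir (2015), a zero-sum repeated game has finite sets of states $K$, of actions $I,J$ and of signals $A,B$. Its data are a payoff function $g:K\times I\times J\to\mathbb R$, a transition kernel $q$ from $K\times I\times J$ to $K\times A\times B$, and a law $p$ for the first state and signals. At each stage the players act simultaneously, and then $q$ selects the next state and one signal for each of them. Each player remembers his or her own actions and signals. Player 1 maximizes and Player 2 minimizes. If $g_m$ is the payoff of stage $m$, we call $v_\lambda$ the value for the criterion $\sum_m\lambda(1-\lambda)^{m-1}g_m$, and $v_n$ the value for $n^{-1}\sum_{m\le n}g_m$.

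When states and actions are observed, $v_\lambda$ has an expansion in powers of $\lambda^{1/k}$ for some $k$, so it converges [Bewley and Kohlberg (1976)]. Mertens (1987) conjectured that $(v_\lambda)$ and $(v_n)$ converge in every repeated game. Ziliotto (2016) refuted this with a game with public signals in which $v_\lambda$ oscillates between $1/2$ and $5/9$. This leaves the following question open.

**Question.** What can the value of a finite repeated game do in the long run?

Further divergent examples were built by Sorin and Vigeral (2015) and Renault and Ziliotto (2020). Convergence is restored by a Doeblin condition [Chatterjee et al. (2026)]. The value functions of Markov decision processes were characterized by Lehrer, Solan and Solan (2016). The closest result concerns games with *compact* action sets. Vigeral (2013, Proposition 7) showed that they realize, up to $o(1)$, every $C^1$ function $f$ such that $|f|$ and $|\lambda f'|$ are at most $1/16$. In his construction $f$ is written into the transition function, which is impossible in a game with finitely many parameters.

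We answer the question up to a vanishing error and up to the substitution $\lambda\mapsto\lambda^{1/k}$ (Theorem 1.4). Apart from an elementary Lipschitz bound, the only constraint on the value is computational, and the information structure fixes it exactly. With rational data it is polynomial time when information is symmetric, and exponential time in the general model. With real data, logarithmic advice is added in both cases. The answer is the same for $(v_\lambda)$ and $(v_n)$. The separations that follow (Section 5) require no unproved hypothesis of complexity theory.

In our games, Player 1 repeatedly announces the discount factor and the corresponding value of $f$. Player 2 can profit from any significant error on the discount factor, and an audit makes it too costly to misreport $f$.

Several ingredients come from earlier work. Indexing actions by discount factors is Vigeral's idea, and the trade-off between waiting and risking absorption is Ziliotto's. The verification of computations by finite automata is due to Freivalds (1981), Condon and Lipton (1989) and Feige and Shamir (1992). It underlies known undecidability results, such as those of Madani, Hanks and Condon (2003). We also use theorems of Chandra, Kozen and Stockmeyer (1981) and Feige and Kilian (1997).

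Section 1 states the theorem and proves that its conditions are necessary. Section 2 builds a game in which the announcements of Player 1 are verified. Sections 3 and 4 prove sufficiency for $(v_\lambda)$ and for $(v_n)$. Section 5 compares the classes of games.

## 1. The classification

### 1.1. Classes of games and classes of functions

All games are finite, and the initial law $p$ is part of the game. A game has *symmetric information* if both players receive the same signal and this signal reveals the actions. It is *rational* if $g$, $q$ and $p$ take rational values.

**Definition 1.1.** A function $f:(0,1]\to\mathbb R$ is *regular* if it is bounded and Lipschitz with respect to $\ln\lambda$.

**Lemma 1.2.** *In every game, $\lambda\mapsto v_\lambda$ is regular, and $1/n\mapsto v_n$ extends to a regular function.*

*Proof.* Let $\mu<\lambda$. The stage weights for $\mu$ are at least $\mu/\lambda$ times those for $\lambda$. Their $\ell^1$-distance is thus at most $2(1-\mu/\lambda)$, so $|v_\lambda-v_\mu|\le2\|g\|_\infty\ln(\lambda/\mu)$. The same argument applies to uniform weights, and one interpolates linearly in $\ln n$. ∎

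**Definition 1.3.** A function $f$ is *approximable in polynomial* (resp., *exponential*) *time* if there are an integer $c$ and an algorithm which, given $N\ge2$, outputs within $N^c$ (resp., $2^{N^c}$) steps a rational $r_N$ such that $r_N-f(1/N)\to0$. We add *with advice* if the algorithm may also read the first $c\log N$ terms of a fixed infinite binary sequence.

No rate of convergence is required. This form of advice is studied in Balcázar and Hermo (1998).

### 1.2. Main theorem

**Theorem 1.4.** *Let $f$ be regular, and fix one row of the following table.*

| Class of games | $f$ is approximable in |
|---|---|
| rational, symmetric information | polynomial time |
| symmetric information | polynomial time with advice |
| rational | exponential time |
| all games | exponential time with advice |

*The following statements are equivalent.*

(i) *There are a game in the class and $k\in\mathbb N^*$ such that $v_\lambda-f(\lambda^{1/k})\to0$ as $\lambda\to0$.*

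(ii) *There are a game in the class and $k\in\mathbb N^*$ such that $v_n-f(n^{-1/k})\to0$ as $n\to\infty$.*

(iii) *The function $f$ satisfies the condition of the row.*

The games in (i) and (ii) need not be the same. Their payoffs may range over a larger interval than $f$ does.

### 1.3. Necessity of the conditions

Under (i) or (ii), $f(1/N)$ is within $o(1)$ of the value of the $1/n$-discounted game or of the $n$-stage game, with $n=N^k$. Hence (iii) follows from the next proposition.

**Proposition 1.5.** *In a given rational game, these two values can be computed within $O(1/n)$ in time $2^{n^{O(1)}}$. Time $n^{O(1)}$ is enough if information is symmetric. For real data, the same holds with $O(\log n)$ bits of advice.*

*Proof.* Truncating the discounted game after $n^2$ stages changes its value by $O(e^{-n})$. In both cases we therefore face a game with perfect recall whose tree has size $2^{O(n^2)}$. Its value can be computed in time polynomial in this size [Koller and Megiddo (1992)].

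Under symmetric information, the continuation values are $\|g\|_\infty$-Lipschitz functions of the common belief and obey the usual recursive formula [Mertens, Sorin and Zamir (2015), Chapter IV]. Apply this formula on the $O(n^{3|K|})$ beliefs with denominator $n^3$. Round posteriors to this grid and values to multiples of $n^{-3}$. Each of the at most $n^2$ steps solves matrix games of fixed size and adds an error $O(n^{-3})$.

For real data, let the advice interleave the binary expansions of the parameters. Its first $O(\log n)$ bits give rational data within $O(n^{-3})$ of the true ones, in which zero probabilities remain zero. A coupling over $n^2$ stages shows that the value moves by $O(1/n)$. The two algorithms above then apply. ∎

## 2. A repeated game in which announcements are verified

### 2.1. Referees

A *referee* is a finite probabilistic automaton that works on a tape of $\ell$ cells. Cell $h$ contains a read-only input letter $a_h$ and a work letter. Work letters belong to a finite abelian group $Z$ and are initially 0.

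The referee sweeps the tape from left to right, again and again. At each cell it reads both letters, learns whether the cell is the first or the last one, and receives from each player a message in a finite set. It then draws its new control state, a new work letter and a message for each player. At the end of a sweep it may pronounce a public *verdict*: acceptance or rejection.

The players know the input and see their own messages. The referee is *public* if its messages reveal everything that it reads and draws. It is *rational* if its transition probabilities are rational.

**Definition 2.1.** A referee *decides* a set of words $S$ *with exponent* $d\in\mathbb N^*$ if the following holds for every input $a$ of length $\ell$.

- (R1) From any control state and any work letters, a verdict is pronounced within $2^{d\ell}$ sweeps.
- (R2) If $a\in S$, Player 1 can ensure that rejection has probability at most $2^{-\ell^2}$.
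- (R3) If $a\notin S$, Player 2 can ensure that acceptance has probability at most $1/2$.

**Lemma 2.2.** *A set of words decidable in time $2^{O(\ell)}$ is decided by a rational public referee. A set decidable in time $2^{2^{O(\ell)}}$ is decided by a rational referee. If the algorithm reads the first $O(\ell)$ terms of a fixed binary sequence, both statements hold without the word "rational."*

*Proof.* A referee can simulate any interactive probabilistic machine that uses space $O(\ell)$, spending a fixed number $O(\ell)$ of sweeps on each step. To obtain (R1), we add a track holding a counter in base $2^d$. It is incremented at each sweep, and its overflow causes rejection. It is thus enough to give machines that use space $O(\ell)$ and time $2^{O(\ell)}$.

*Step 1 (Public referees).* By Chandra, Kozen and Stockmeyer (1981), a set decidable in time $2^{O(\ell)}$ is recognized by an alternating machine in space $O(\ell)$. Player 1 makes the existential moves and Player 2 the universal ones. There are $2^{O(\ell)}$ configurations. If Player 1 can force acceptance, she can do so within that many steps, and otherwise Player 2 can avoid it forever.

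*Step 2 (General referees).* Feige and Kilian (1997) proved the following. For every language in EXPTIME, there is a polynomial-time machine with private coins, exchanging private messages with two players, such that Player 1 can ensure acceptance of each word in the language, and Player 2 can ensure rejection of each other word, with probability at least $3/4$.

By padding, we get such a machine $V$ for $S$, running in time $2^{O(\ell)}$. We may assume that $V$ makes $T=2^{O(\ell)}$ passes over $T$ cells and communicates at predetermined times. We make the players store its tape, in the manner of Condon (1991) and Feige and Shamir (1992).

View the alphabet of $V$ as a cyclic group. When $V$ writes $\zeta$, draw a uniform $u$, and send $u$ to Player 1 and $\zeta-u$ to Player 2. Ask for both letters at the next pass.

To check the answers, identify letters with elements of a prime field of size $2^{O(\ell)}$. For each pass and each player, draw a secret $\nu$ uniformly among at least $20T$ field elements. Compute $\sum_hu_h\nu^h$ for the letters $u_h$ sent to that player, and later for the letters returned. Compare the two sums before any verdict. If they differ, that player loses. All this takes space $O(\ell)$.

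Let the player who is right return the true letters and follow his or her strategy for $V$. The letters received by the opponent are uniform and independent of the computation of $V$. Hence the probability that the opponent wins without altering any letter is at most $1/4$. The first altered pass goes unnoticed with probability at most $1/20$, because a nonzero polynomial of degree at most $T$ has at most $T$ roots. The player who is right thus wins with probability more than $2/3$. A majority vote over $O(\ell^2)$ successive repetitions reduces the error to $2^{-\ell^2-1}$.

*Step 3 (Advice).* We use a standard device [see Siegelmann (1999)]. If $(\omega_j)$ is the sequence, give the machine a coin with bias $\sum_j(1+\omega_j)4^{-j}$. Two sequences that differ in their first $m$ terms give biases at distance at least $4^{-m}/2$. By Hoeffding's inequality, counting heads in $2^{O(\ell)}$ tosses recovers the required terms, with error probability at most $2^{-\ell^2-1}$. The machine announces them. It then applies Step 1 or Step 2 to the set of pairs (word, advice) that the algorithm accepts within its time bound. ∎

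### 2.2. Description of the game

Let $\mathcal R$ decide $S$ with exponent $d$, and set $k:=d+16$. Assume that inputs have two distinguished tracks $a^-$ and $a^+$, with digits in $\{0,1,2,3\}$. For a word $a$ of length $\ell$, define
$$
\alpha(a):=2^{-(k-1)\ell}\sum_{h\le\ell}a_h^-4^{-h},\qquad \beta(a):=2^{-(k-1)\ell}\sum_{h\le\ell}a_h^+4^{-h}.
$$

We define a game $\Gamma(\mathcal R)$. It has a *public version*, used when $\mathcal R$ is public, and a *private version*. There are two absorbing states $0^*$ and $1^*$, with payoffs 0 and 1. Until absorption, the play is a succession of *cycles*, each made of the following phases.

- **Writing (payoff 0).** At each stage, Player 1 publicly names an input letter, with a flag saying whether it is the last one. The resulting word $a$, of length $\ell$, is her *announcement*. Once it is finished, the cycle is called *complete*.
- **Decision (one stage, payoff 0).** Player 2 publicly chooses a sign. After $-$, the play moves to $1^*$ with probability $\alpha(a)$, and otherwise a new cycle begins. After $+$, it moves to $0^*$ with probability $\beta(a)$, and otherwise to the waiting phase.
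- **Waiting (payoff 1).** Player 2 ends this phase when he wishes. If he does so after $j$ stages, the play moves to $1^*$ with probability $2^{-j}$, and otherwise a new cycle begins.

**Runs.** The cycles are grouped into *runs*. A run begins with an *opening* cycle and ends with the cycle in which $\mathcal R$ pronounces a verdict. In an opening cycle, $\mathcal R$ is reset and both players receive the *share* $0\in Z$ at each writing stage.

In any other cycle, each writing stage is one step of a sweep. Each player submits a share and a message. The referee takes the announced letter as input letter and the sum of the shares as work letter. The new work letter $\zeta$ is handed back as two shares:

- In the public version the shares are $(\zeta,0)$, Player 2 is deemed to submit 0, and all actions and messages are public.
- In the private version they are $(u,\zeta-u)$ with $u$ uniform, and shares and messages are private.

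The *outgoing word* of Player 1 in a cycle lists the triples (letter, flag, share received). Her *incoming word* lists the triples (letter, flag, share submitted). The two words of Player 2 list only his shares.

In a nonopening cycle, a player *lies at position* $h$ if $h$ is the first position at which the incoming word and the previous outgoing word are both defined and differ. Because of the flags, Player 1 cannot change her announcement within a run without lying.

**Audits.** An audit takes place immediately after the last letter of each nonopening cycle.

In the public version, a uniform bit $\theta$ is drawn at the beginning of the game and kept hidden. Encode the letters of Player 1's words as binary vectors. For a word $u$ and a coordinate $c$, let
$$x_c(u):=\sum_hu_{h,c}\,3^{-h}.$$
The audit publishes independent bits with means $x_c(u)$, one for each $c$. Here $u$ is the previous outgoing word if $\theta=0$, and the current incoming word if $\theta=1$. At any decision stage, Player 2 may *guess* $\theta$ instead of choosing a sign. A correct guess leads to $0^*$ and a wrong one to $1^*$.

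In the private version, each player may secretly place one outgoing mark and one incoming mark during each writing phase. Suppose that a player placed the outgoing mark at position $h$ in the previous cycle, and the incoming mark at position $h'$ in the current one. If the corresponding outgoing and incoming letters *of the opponent* differ, a *trial* is held. The marking player wins it or loses it with respective probabilities
$$
\tfrac8{10}\,64^{-h-h'}\qquad\text{and}\qquad\tfrac1{10}\big(64^{-2h}+64^{-2h'}\big).\tag{2.1}
$$
The play is then absorbed in the state preferred by the winner. With the remaining probability, nothing happens and nothing is disclosed. If there are two trials, they are held in a fixed order. Formula (2.1) is a variant of the equality test of Freivalds (1981).

In both versions, if the verdict is a rejection, then after the audit the play moves to $0^*$ with probability $2^{-14\ell}$. We call *sanction* an absorption caused by a guess, a trial or a rejection.

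**The game is finite.** Every lottery above is a fixed combination of bits of two kinds, and both kinds can be drawn letter by letter.

- A bit with mean $\gamma^h$ starts at 1, and keeps this value with probability $\gamma$ at each of $h$ stages.
- A bit with mean $\sum_hc_hb^{-h}$, where $0\le c_h\le b-1$, starts undecided. At letter $h$, an undecided bit becomes 1 with probability $c_h/b$, stays undecided with probability $1/b$, and otherwise becomes 0. A bit still undecided at the end counts as 0.

The state stores the phase, the control state of $\mathcal R$, the bit $\theta$ or the marked letters, and boundedly many such bits. These bits are independent and hidden, so we may reason as if they were drawn at the moment of use. The public version has symmetric information, and the game is rational if $\mathcal R$ is.

### 2.3. Honest play

In this subsection, the play is cut at an independent random stage with mean at most $n$. Let $\mathcal J$ be the event that a sanction occurs before the cut, and let $X$ be the absorbing payoff on this event.

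A player is *honest* if he or she behaves as follows.

- The player never lies.
- Player 1 announces only words of $S$ and follows in each run the strategy of (R2). Player 2 follows the strategy of (R3) in each run opened with a word outside $S$.
- In the private version, the player draws in each cycle a fresh integer $H$ with $\mathbb P(H=h)=2^{-h}$. The outgoing mark of this cycle and the incoming mark of the next one are placed at position $H$, when this position exists.
- Opening announcements depend only on the date. Signs and waiting times depend only on the date and on the current announcement.

**Lemma 2.3.** *Condition on the play up to the opening announcement $a$ of a run. If Player 1 is honest, the probability that the run ends in rejection without any lie is at most $2^{-\ell^2}$. If Player 2 is honest and $a\notin S$, the probability that it ends in acceptance without any lie is at most $1/2$.*

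*Proof.* Suppressing absorptions and the cut can only increase these probabilities. Until the first lie, the cycles then reproduce the sweeps of $\mathcal R$ on $a$. The opponent could generate all further observations alone. Indeed, private shares are uniform and independent of the computation, and in the absence of a lie the law of the published bits is known. The opponent's behavior is therefore a strategy in the interaction with $\mathcal R$, and (R2) or (R3) applies. ∎

**Lemma 2.4.** *In the private version, assume that one player is honest. Given that a trial causes absorption, this player wins it with probability at least $4/5$. Moreover,*
$$\mathbb E\Big(\sum_i2^{-13h_i}\Big)\le1,\tag{2.2}$$
*where $i$ ranges over the complete cycles in which the opponent lies, and $h_i$ is the position of the lie.*

*Proof.* In a trial caused by the honest player's marks, $h=h'$. By (2.1), absorption has probability $2^{-12h}$ and favors this player with conditional probability $4/5$. In a trial caused by the opponent's marks, $h\ne h'$, because the honest player does not lie. The odds against the opponent are then at least 8 to 1.

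The integer $H$ used in the audit of cycle $i$ has no influence on the play before this audit. Given that the cycle is complete and contains a lie at $h_i$, we thus have $H=h_i$ with probability $2^{-h_i}$. So this audit causes absorption with conditional probability at least $2^{-13h_i}$. Absorption occurs at most once, which gives (2.2). ∎

**Proposition 2.5.** *Let $L\in\mathbb N^*$.*

(a) *If Player 1 is honest and all her announcements have length at least $L$, then*
$$\mathbb E\big((X-1/3)1_{\mathcal J}\big)\ge-2^{-L}-n2^{-L^2}.$$

(b) *Let Player 2 be honest. In the public version, let him guess only after the $2^{13L}$-th lie at a position at most $L$, and then name the more likely value of $\theta$. Then*
$$\mathbb E\big((X-1/4)1_{\mathcal J}\big)\le\exp(-2^L).$$
*Call an announcement* bad *if it has length at most $L$ and lies outside $S$. The expected number of complete cycles with a bad announcement is at most $8\cdot2^{(d+14)L}$.*

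*Proof.* (a) In the public version, the observations are independent of $\theta$, so a guess yields $X=1$ with probability $1/2$. In the private version, Lemma 2.4 applies. Hence guesses and trials contribute a nonnegative amount, and it remains to bound the probability of absorption by rejection.

The expected number of runs is at most $n$. By Lemma 2.3, runs without a lie contribute at most $n2^{-L^2}$. A run containing a lie at position $h\le\ell$ contributes at most $2^{-14\ell}\le2^{-L}2^{-13h}$. By (2.2), these runs contribute at most $2^{-L}$ in total.

(b) *Step 1 (Sanctions).* Rejections and trials contribute a nonpositive amount. We bound the probability of a wrong guess.

Let $\pi$ be the current posterior probability that $\theta=1$. An audit multiplies $\sqrt{\pi(1-\pi)}$, in conditional expectation, by the Hellinger affinity of the two possible laws of the published bits. Nothing else changes $\pi$. If two laws are at total variation distance $t$, their affinity is at most $\sqrt{1-t^2}\le e^{-t^2/2}$.

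After a lie at position $h\le L$, the two values of some $x_c$ differ by at least $3^{-h}-\sum_{j>h}3^{-j}\ge3^{-L}/2$. Consequently, if $M$ counts these lies, then $\sqrt{\pi(1-\pi)}\exp(9^{-L}M/8)$ is a supermartingale. Since $\min(\pi,1-\pi)\le\sqrt{\pi(1-\pi)}$, a wrong guess has probability at most $\exp(-2^{13L}9^{-L}/8)\le\exp(-2^L)$.

*Step 2 (Bad announcements).* The expected number of complete cycles with a lie at a position at most $L$ is at most $2^{13L}$. This follows from the guessing rule in the public version, and from (2.2) in the private one.

Divide the complete cycles into *segments*, starting a new segment at each opening cycle and at each lie. The announcement is constant on a segment. By (R1), a segment with a bad announcement has at most $2^{dL}+1$ cycles. The expected number of bad segments that start with a lie is at most $2^{13L}$.

Let $Y$ be the number of bad segments that start with an opening cycle. Each of them falls into at least one of four cases.

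- It ends in acceptance. By Lemma 2.3, the expected number of these is at most $\mathbb E(Y)/2$.
- It ends with a rejection lottery. Such a lottery absorbs with probability at least $2^{-14L}$, so the expected number of these is at most $2^{14L}$.
- It is followed by a complete cycle with a lie, necessarily at a position at most $L$.
- It is the last segment of the play.

Since $\mathbb E(Y)\le n$ is finite, we get $\mathbb E(Y)\le2(2^{14L}+2^{13L}+1)$. The expected number of bad segments is therefore at most $4\cdot2^{14L}$, and the bound follows. ∎

## 3. Asymptotic study of the discounted game

We prove that (iii) implies (i).

### 3.1. Choice of the announcements

An increasing rational affine change of the payoffs acts in the same way on the values. We may thus assume that $f$ takes values in $[1/4,1/3]$ and is 1-Lipschitz in $\ln\lambda$. Let $\ell=\ell(N)$ be the number of binary digits of $N$. We may also assume that $r_N$ lies in $[1/4,1/3]$ and has $\ell$ binary digits.

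Let $S_0$ be the set of two-track words $(N,r_N)$. Lemma 2.2 gives a referee that decides $S_0$ with some exponent $d_0$. It is public in the first two rows of Theorem 1.4, and rational in the first and third. Set $d:=d_0+1$, $k:=d+16$, and
$$\varphi(y):=\frac y{1-y},\qquad\psi(y):=\frac{k(1-y)-y}{y}.$$
Both $\ln\varphi$ and $\ln\psi$ are 16-Lipschitz on $[1/4,1/3]$.

Write $\mu:=N^{-k}$, so that $2^{-k\ell}<\mu\le2^k2^{-k\ell}$. Form a word $a_N$ by adding tracks $a^-$ and $a^+$ to $(N,r_N)$. Choose them so that $\alpha(a_N)$ and $\beta(a_N)$ are $\mu\ell\varphi(r_N)$ and $\mu\ell\psi(r_N)$, rounded down to multiples of $2^{-(k+1)\ell}$. For $\ell$ at least some $\ell_0$, this is possible and gives $\beta(a_N)\ge\mu$. As $N\to\infty$,
$$\alpha(a_N)\sim\mu\ell\,\varphi(f(1/N)),\qquad\beta(a_N)\sim\mu\ell\,\psi(f(1/N)).\tag{3.1}$$

Let $S:=\{a_N:\ell(N)\ge\ell_0\}$. Consider the referee $\mathcal R$ that rejects words shorter than $\ell_0$, checks the two new tracks, and then runs the referee for $S_0$. The check uses space $O(\ell)$ and $\ell^{O(1)}$ sweeps. If $\ell_0$ is large enough, $\mathcal R$, equipped with a counter, therefore decides $S$ with exponent $d$. We study the game $\Gamma(\mathcal R)$, which belongs to the required class.

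### 3.2. The gain of a cycle

Fix $\lambda$, and set $w:=f(\lambda^{1/k})$ and $D:=\log(1/\lambda)$. Let an unobserved lottery stop the play with probability $\lambda$ at the beginning of each stage. Let $X$ be the payoff of that stage, or the absorbing payoff if absorption comes first. The discounted payoff is then $\mathbb E(X)$.

Player 2 learns nothing useful while waiting, so we may assume that he fixes the duration $j\le\infty$ together with his sign. The waiting phase ends the play, with $X=1$, with probability
$$\rho_j:=1-(1-\lambda)^j(1-2^{-j}).$$
If $j\le D-\log D$, then $\rho_j\ge2^{-j}\ge\lambda D$. Otherwise $\rho_j\ge1-(1-\lambda)^{D-\log D}$. Hence
$$\inf_j\rho_j\ge(1-o(1))\lambda D,\qquad\rho_{\lceil D\rceil}\le\lambda(D+2).\tag{3.2}$$

Define the *gain* $G$ of a cycle, according to the sign chosen, as
$$
\begin{aligned}
G_-&:=-w\lambda(\ell+1)+(1-w)\alpha(a),\\
G_+&:=-w\lambda(\ell+1)-w\beta(a)+(1-w)(1-\beta(a))\rho_j.
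\end{aligned}
$$
The probability of stopping at a writing or decision stage is $\lambda$ times the expected number of such stages reached. Distinguishing the ways in which the play ends, we obtain
$$\mathbb E(X)-w=\mathbb E\Big(\sum G\Big)-w\lambda\,\mathbb E(R)+\mathbb E\big((X-w)1_{\mathcal J}\big).\tag{3.3}$$
The sum is over the cycles in which a sign is chosen. The variable $R$ is the number of stages of the last cycle if no sign is chosen in it, and is 0 otherwise.

We have $\mathbb E(\sum\lambda\ell)\le1$. Terms that are uniformly $o(\lambda\ell)$ thus contribute $o(1)$ to (3.3). Note also the identities
$$(1-w)\varphi(w)=w,\qquad w+w\psi(w)=k(1-w).\tag{3.4}$$

### 3.3. Proof that $v_\lambda=w+o(1)$

*Step 1 (Player 1).* She plays honestly and always announces $a_N$ with $N=\lceil\lambda^{-1/k}\rceil$. Then $\mu\sim\lambda$ and $k\ell\sim D$. By (3.1), (3.2) and (3.4), both gains are at least $-o(\lambda\ell)$. Moreover $R\le\ell+1$. Proposition 2.5(a), with $L=\ell$ and $n=1/\lambda$, bounds the last term of (3.3) from below by $-o(1)$. Hence $v_\lambda\ge w-o(1)$.

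*Step 2 (Player 2).* He plays as in Proposition 2.5(b), with $L:=\lceil D/(k-1)\rceil$, and always waits $\lceil D\rceil$ stages. His sign depends on the announcement $a$ as follows.

- If $\ell>L$, he chooses $-$. Then $\alpha(a)\le\lambda$, so $G_-\le0$ for small $\lambda$.
- If $a$ is bad, he chooses $+$. Then $G_+\le\lambda(D+2)$.
- If $\ell\le L$ and $a=a_N$, he chooses $-$ when $\mu\le\lambda$, and $+$ when $\mu>\lambda$.

Consider the third case. We have $|f(1/N)-w|\le|\ln(\mu/\lambda)|/k$ and $k\ge16$. So $\ln\varphi$ and $\ln\psi$ vary by at most $|\ln(\mu/\lambda)|$ between $w$ and $f(1/N)$.

If $\mu\le\lambda$, then $N$ is large, and (3.1) gives $\alpha(a)\le(1+o(1))\lambda\ell\varphi(w)$. By (3.4), $G_-\le o(\lambda\ell)$.

If $\lambda<\mu<8\lambda D$, then $N$ is large, $k\ell\sim D$, and $\beta(a)\ge(1-o(1))\lambda\ell\psi(w)$. By (3.2) and (3.4), $G_+\le o(\lambda\ell)$.

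If $\mu\ge8\lambda D$, then $G_+\le-\mu/4+\lambda(D+2)\le0$.

Combining (3.3) with Proposition 2.5(b), we get
$$\mathbb E(X)-w\le o(1)+8\lambda(D+2)2^{(d+14)L}+\exp(-2^L).$$
Since $2^{(d+14)L}=O\big(\lambda^{-(d+14)/(d+15)}\big)$, the right-hand side tends to 0. This proves (i). ∎

## 4. From discounted games to $n$-stage games

We prove that (iii) implies (ii).

### 4.1. Motivation and description of the game

When $\tau$ stages remain, the role of the discount factor is played by $1/\tau$. This quantity drifts during the play, so the derivative of the target function enters the gain of a cycle. We therefore need more smoothness than $f$ has. We obtain it by writing $f$ as a max-min of smoother functions.

Let $F(t):=f(e^{-t})$ for $t\ge0$, and $F(t):=F(0)$ for $t<0$. Let $\kappa$ be a rational Lipschitz constant of $F$. Set $\chi(x):=\cos^2(\pi x/2)$ on $[-1,1]$, and $\chi:=0$ elsewhere. For $s\in[0,1]$ and $\sigma=\pm1$, define
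$$\Phi_\sigma(t,s):=\sum_{j\in\mathbb Z}F(s+j)\chi(t-s-j)+\sigma\kappa\sin(\pi(t-s)).$$
The integer translates of $\chi$ sum to 1. If $x$ is the distance from $t-s$ to $\mathbb Z$, the sum over $j$ is within $\kappa x+\kappa\sin^2(\pi x/2)\le2\kappa x\le\kappa\sin(\pi x)$ of $F(t)$. Thus
$$\min_\sigma\Phi_\sigma(t,s)\le F(t),\quad\text{with equality if }t-s\in\mathbb Z.\tag{4.1}$$

The functions $\Phi_\sigma-F$ and $\partial_t\Phi_\sigma$ are $O(\kappa)$. The functions $\Phi_\sigma$ and $\partial_t\Phi_\sigma$ are $O(\kappa)$-Lipschitz in each variable. Put
$$W:=\Phi_\sigma,\qquad U:=\Phi_\sigma+k^{-1}\partial_t\Phi_\sigma.$$
After a rational affine change of $f$, we may assume, for all $k\ge1$, that $F$, $W$ and $U$ take values in $[1/4,1/3]$ and are $1/100$-Lipschitz in each variable. We now set
$$\varphi:=\frac U{1-W},\qquad\psi:=\frac{k(1-U)-U}W.$$
Their logarithms are 1-Lipschitz in $t$ and in $s$.

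Fix $\sigma$. A word of $S_0$ now consists of $N$, an arbitrary $s'\in[0,1)$ with $\ell(N)$ binary digits, and approximations of $\Phi_\sigma(\ln N,s')$ and $\partial_t\Phi_\sigma(\ln N,s')$. These approximations are computed from boundedly many numbers $r_{N'}$ with $N'$ of order $N$. Their errors vanish uniformly in $s'$.

The set $S_0$ does not depend on $k$. Proceeding as in Section 3.1, with the same $d$ for both values of $\sigma$, we obtain $k$ and a referee $\mathcal R_\sigma$ for a set $S$ of words $a=a_{N,s'}$. They satisfy $\beta(a)\ge\mu$ and, uniformly in $s'$,
$$\alpha(a)\sim\mu\ell\,\varphi(\ln N,s'),\qquad\beta(a)\sim\mu\ell\,\psi(\ln N,s').\tag{4.2}$$

Let $\Gamma_\sigma(s)$ be the game $\Gamma(\mathcal R_\sigma)$ with the following addition. A hidden bit $\eta$ with mean $s$ is drawn at the outset. At each decision stage, Player 2 also chooses $\delta=\pm1$. If the lottery $\alpha(a)$ or $\beta(a)$ causes absorption, then $\delta(\eta-\eta')$ is added to the absorbing payoff, where $\eta'$ is a fresh bit whose mean is the announced $s'$. Nothing is learned about $\eta$ before absorption, so the expected addition is $\delta(s-s')$.

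### 4.2. Asymptotic study of $\Gamma_\sigma(s)$

**Proposition 4.1.** *The value of the $n$-stage game $\Gamma_\sigma(s)$ is $\Phi_\sigma(k^{-1}\ln n,s)+o(1)$, uniformly in $s$.*

*Proof. Step 1 (Gains).* Fix $\varepsilon\in(0,1)$ and set $D:=\log n$. The estimates below are uniform in $s$, but may depend on $\varepsilon$.

When $\tau$ stages remain, including the current one, let the stopping lottery have probability $1/\tau$. The $n$-stage payoff is again $\mathbb E(X)$. Let $W_\tau$ and $U_\tau$ be the values of $W$ and $U$ at $(k^{-1}\ln\tau,s)$. If the play is still going on when $\tau$ falls below $\varepsilon n$, cut it and put $X:=W_\tau$. This changes $\mathbb E(X)$ by at most $2\varepsilon$.

The derivative of $\tau W_\tau$ is $U_\tau$. Hence $\bar U_\tau:=\tau W_\tau-(\tau-1)W_{\tau-1}$ lies in $[1/4,1/3]$ and equals $U_\tau+o(1)$.

Consider the process equal to $W_\tau$ during the play and to $X$ afterwards. At a stage with payoff $g$, its expected increment is $(g-\bar U_\tau)/\tau$, plus the expectation of $X-W_{\tau-1}$ on the event of absorption at that stage. Summing these increments and grouping them by cycles expresses $\mathbb E(X)-W_n$ as in (3.3). It is the sum of the expected gains, a nonpositive term for a last cycle without a sign, and a term for sanctions. Since $W\in[1/4,1/3]$, Proposition 2.5 controls the term for sanctions as before.

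At a decision stage, write $\lambda:=1/\tau$, $w:=W_{\tau-1}$ and $u:=U_\tau$. For $\ell\le D$, the gains are
$$
\begin{aligned}
G_-&=-(1+o(1))u\lambda(\ell+1)+\alpha(a)\big(1-w+\delta(s-s')\big),\\
G_+&=-(1+o(1))u\lambda(\ell+1)-\beta(a)\big(w-\delta(s-s')\big)+(1-\beta(a))\Pi_j,
\end{aligned}
$$
where $\Pi_j\ge0$ is the contribution of a wait of $j$ stages.

We have $\Pi_{\lceil D\rceil}\le(1+o(1))(1-u)\lambda D$. If the cut is more than $D$ stages away, we also have $\Pi_j\ge(1-o(1))(1-u)\lambda D$ for every $j$. Indeed, either $j>D-2\log D$, or the absorption risk is $2^{-j}\ge D^2/n$, which is much larger than $\lambda D$.

Finally, with $\varphi$ and $\psi$ evaluated at $(k^{-1}\ln\tau,s)$,
$$(1-w)\varphi=u+o(1),\qquad u+w\psi=k(1-u)+o(1).\tag{4.3}$$

*Step 2 (Player 1).* She plays honestly. She opens each run with $a_{N,s'}$, where $N=\lceil\tau^{1/k}\rceil$ for the current $\tau$, and $|s-s'|\le2^{-\ell}$.

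Call a cycle *exceptional* if, at its decision stage, the cut is at most $D$ stages away or $\tau$ is less than $1-1/D$ times its value at the start of the run. In all other cycles $\mu\sim\lambda$ and $k\ell\sim D$, so (4.2) and (4.3) give $G\ge-o(\lambda\ell)$.

Since $\tau$ stays in $[\varepsilon n,n]$, only $O(D)$ runs contain an exceptional cycle. Each of them has at most $2^{d\ell}+1=O(n^{d/k})$ cycles. Every cycle, including an unfinished one, contributes at least $-O(D/n)$. The total loss is thus $o(1)$. Proposition 2.5(a), with $L\sim D/k$, gives $\mathbb E(X)\ge W_n-o(1)$.

*Step 3 (Player 2).* He uses the strategy of Section 3.3, with the present $D$ and the current $\lambda$. He chooses $\delta$ so that $\delta(s-s')=-\Delta$, where $\Delta:=|s-s'|$.

If $\ell>L$, the gain is at most $-(\ell+1)/(4n)+1/n\le0$. If $a$ is bad, it is at most $O(D/n)$.

Let now $\ell\le L$ and $a=a_{N,s'}$. If $\mu\ge8\lambda D$, then $G_+\le0$ as before. In the other cases, (4.2) and the Lipschitz bounds give
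$$
\begin{aligned}
\alpha(a)&\le(1+o(1))\lambda\ell\varphi\,e^{\Delta}&&\text{if }\mu\le\lambda,\\
\beta(a)&\ge(1-o(1))\lambda\ell\psi\,e^{-\Delta}&&\text{if }\lambda<\mu<8\lambda D.
\end{aligned}
$$
Since $0\le\Delta\le1$ and $w\le1/3$, we have $e^\Delta(1-w-\Delta)\le1-w$ and $e^{-\Delta}(w+\Delta)\ge w$. By (4.3), the gain is at most $o(\lambda\ell)$ in both cases.

By Proposition 2.5(b), bad announcements contribute at most $O\big(Dn^{-1/(d+15)}\big)$. Hence $\mathbb E(X)\le W_n+o(1)$. Letting $\varepsilon$ go to 0 concludes the proof. ∎

### 4.3. End of the proof of Theorem 1.4

Consider the following game. Player 1 publicly writes finitely many binary digits of a number $s$, and the hidden bit $\eta$ is drawn letter by letter. Player 2 then publicly chooses $\sigma$, and $\Gamma_\sigma(s)$ is played. The preliminary stages have payoff 0. This game is finite and belongs to the required class.

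Suppose that $\tau$ stages remain after the choice of $\sigma$. By (4.1) and Proposition 4.1, Player 2 can keep the payoff below
$$\frac\tau n\big(F(k^{-1}\ln\tau)+e_\tau\big),$$
where $e_\tau$ does not depend on $s$ and tends to 0. The map $\tau\mapsto\tau F(k^{-1}\ln\tau)$ is increasing, and $\max_{\tau\le n}\tau e_\tau/n\to0$. Therefore $v_n\le F(k^{-1}\ln n)+o(1)$.

Conversely, let Player 1 write the first $\lceil\log n\rceil$ digits of the fractional part of $k^{-1}\ln n$. By the equality case of (4.1) and Proposition 4.1, she obtains at least $F(k^{-1}\ln n)-o(1)$. Thus $v_n=f(n^{-1/k})+o(1)$. ∎

## 5. Comparison of the classes of repeated games

**Lemma 5.1.** *Some regular function is approximable in exponential time, but not in polynomial time with advice. Some computable regular function of class $C^1$ is not approximable in exponential time with advice.*

*Proof.* List the pairs $(M_j,c_j)_{j\ge1}$ of an algorithm and a positive integer, so that each pair appears infinitely often, $c_j\le j$, and the $j$th pair is computable in time $j^{O(1)}$. We define $F(t):=f(2^{-t})$, starting with $F:=0$ on $[0,2]$.

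Let $T:=2^j$ and $c:=c_j$. Divide $[T,2T]$ into $4cT$ equal intervals, with midpoints $t_i$, and put $N_i:=\lceil2^{t_i}\rceil$. For each advice string of length $2cT$, run $M_j$ on every $N_i$ for $N_i^c$ steps. Record the set of those $i$ for which the output is at least $1/(32c)$.

At most $2^{2cT}$ of the $2^{4cT}$ sets of indices are recorded. Take the first set that is not. Let $F(t):=\sin^2(4c\pi t)/(16c)$ on the intervals of this set, and $F:=0$ on the others. The function $F$ is bounded, 1-Lipschitz and of class $C^1$.

Whatever the advice, there is some $i$ for which $M_j$ exceeds its resources or misses $F(t_i)$ by at least $1/(32c)$. Moreover $|F(t_i)-f(1/N_i)|\le2^{1-T}$. Since each pair recurs infinitely often, $f$ is not approximable in polynomial time with advice.

On the other hand, approximating $f(1/N)$ takes time $2^{O(cT)}$, with $T\le\log N$ and $c\le\log\log N$. This proves the first statement. For the second, replace $N_i^c$ by $2^{N_i^c}$. ∎

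**Theorem 5.2.**

(a) *There is a rational game $\Gamma$ such that, for every game $\Gamma'$ with symmetric information, rational or not, and every rational $\gamma>0$, the difference $v_\lambda(\Gamma)-v_{\lambda^\gamma}(\Gamma')$ does not tend to 0.*

(b) *There is a computable regular function $f$ of class $C^1$ such that no finite game and no $k\in\mathbb N^*$ satisfy $v_\lambda-f(\lambda^{1/k})\to0$ or $v_n-f(n^{-1/k})\to0$.*

*Proof.* (a) Let $f$ be the first function of Lemma 5.1, and let $\Gamma$ and $k$ be given by Theorem 1.4(i). Suppose that the difference tends to 0. By Lemma 1.2, $f(1/N)$ is then within $o(1)$ of the value of $\Gamma'$ for the discount factor $1/\lceil N^{k\gamma}\rceil$. By Proposition 1.5, $f$ is approximable in polynomial time with advice, a contradiction.

(b) Apply Theorem 1.4 to the second function of Lemma 5.1. ∎

By Vigeral (2013, Proposition 7), a positive multiple of the function in (b) is realized by a four-state game with compact action sets. Such games can thus display behaviors that no finite game displays, whatever its signals.

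**Remark 5.3.** For simple functions, no change of time is needed. Suppose that $f$ is regular and that $r_N$ is computable in space $O(\log N)$ and time $(\log N)^{O(1)}$. The set $S$ of Section 3.1 is then decided deterministically with exponent $d=1$, provided $\ell_0$ is large, so $k=17$ works. The function $\lambda\mapsto f(\lambda^{17})$ satisfies the same assumptions. Applying the construction to it gives a rational game with symmetric information such that $v_\lambda=f(\lambda)+o(1)$.

For instance, one can have $v_\lambda=\sin\ln\ln(e/\lambda)+o(1)$. In that game, even the logarithmic means $T^{-1}\int_0^Tv_{e^{-t}}\,dt$ diverge.
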